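# Choosing the tuning parameters of low-rank and sparse regularized matrix minimization is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank and sparse regularized matrix minimization is convex once its tuning parameters are fixed. Qu, Xiu, Zhang and Fan asked how these parameters can be chosen effectively. We show that the task is intractable in the worst case, even when the matrix is observed entry by entry without noise. The only parameter is then the weight $\lambda$ of principal component pursuit (PCP). We construct $N\times N$ matrices with polynomially bounded integer entries whose PCP solution runs through $2^{N^{\Omega(1)}}$ decompositions as $\lambda$ moves from $1/(2\sqrt N)$ to $2/\sqrt N$. Deciding whether some weight attains a given rank and sparsity is strongly NP-hard. Unless NP = RP, no polynomial-time method, convex or not, recovers every identifiable decomposition that PCP recovers at its best weight. If the successful weights contain an interval of relative length $\theta$ in the above range, grid search needs $O(1/\theta)$ convex solves. Under the randomized strong exponential time hypothesis, no method runs in time $\theta^{-1+\epsilon}N^{O(1)}$. The hardness extends to the penalized estimator with exponentially small noise.

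**MSC:** 90C25, 90C31, 68Q17

**Keywords:** Low-rank and sparse decomposition; Tuning parameter; Solution path; Computational complexity

## 1. Introduction

Images, videos and multichannel recordings come as matrices, and many are well described by a low-rank part plus a sparse part. Building on the matrix regression of Zhou and Li [2], Qu et al. [1] estimate both parts by the low-rank and sparse decomposition regularized matrix minimization (LSDMM)

$$
\min_{E,F,\gamma}\ \frac12\sum_{i=1}^n\big(y_i-\langle X_i,E+F\rangle-\langle z_i,\gamma\rangle\big)^2+\lambda_1\|E\|_*+\lambda_2\|F\|_1+\lambda_3\|\gamma\|_1. \tag{1.1}
$$

They give a convergent algorithm and an error bound, and they leave the choice of the tuning parameters as an open question. The question matters most for the ratio $\lambda=\lambda_2/\lambda_1$. The data depend only on $E+F$, so this ratio decides how the estimate is split. In the simplest case there are no vector covariates, every entry of a matrix $M$ is observed, and there is no noise. The model then reduces to principal component pursuit (PCP),

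$$
\min_{E,F}\ \|E\|_*+\lambda\|F\|_1\quad\text{s.t.}\quad E+F=M. \tag{1.2}
$$

Under incoherence conditions, good weights are known. Candès et al. [3] prove that $\lambda=1/\sqrt N$ works for incoherent $N\times N$ matrices with randomly placed corruptions. Chandrasekaran et al. [4] and Hsu et al. [5] give ranges of weights under deterministic conditions, and Tanner and Vary [6] treat compressed measurements. When such conditions cannot be checked, one sweeps $\lambda$ and inspects the results. For example, [4] suggests looking for a stretch of weights on which the solution is constant. Since only one scalar is unknown, one might expect this search to be harmless.

Earlier hardness results do not settle the matter. Nonconvex formulations of robust principal component analysis are NP-hard [7], and matrix decomposition is as hard as planted clique in some regimes [8]. These results do not show that PCP succeeds at any weight on their hard instances. Parametric linear programs [9,10], support vector machines [11] and the Lasso [12] can have exponentially long paths, but these examples use a specially built constraint or design matrix, whereas (1.2) has none. Sharma [13] proves weak NP-completeness of certain zero-loss variants of regression tuning. The bounds in [14,15] concern how much data tuning requires, not how much computation.

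We show that the full difficulty of Boolean satisfiability can be placed in the single number $\lambda$. The contributions are as follows.

(1) The PCP path of an $N\times N$ matrix with polynomially bounded integer entries can contain $2^{N^{\Omega(1)}}$ different supports. All occur within a factor two of the weight $1/\sqrt N$ (Corollary 4.2). We know of no earlier superpolynomial bound for this path.

(2) Deciding whether some weight attains a given rank and sparsity is strongly NP-hard. Unless NP = RP, one cannot find a successful weight, or the decomposition itself, in polynomial time. This holds even when the decomposition is identifiable and a successful weight is promised to exist (Theorem 4.3).

(3) Under the randomized strong exponential time hypothesis (SETH), grid search has essentially the best possible dependence on the length of the interval of successful weights (Theorem 4.3).

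(4) Unless NP = RP, no polynomial-time estimator of $F$ comes within a factor $2^N$ of the error of the best-tuned LSDMM on all identifiable instances. The same holds for $E+F$ if $\sqrt N$ entries may be unobserved. The noise in these instances is exponentially small (Theorem 4.7).

These are worst-case results. The corruptions in our instances are concentrated in few columns, so the guarantees of [3–6] are unaffected.

The idea that a long parametric path can enumerate the candidate solutions of an NP-hard problem appears in work on the simplex method [16]. We also use McCormick's relaxation of a product [17] and the encoding of constraints by counting violated linear equations [18]. The new step is to realize such a path inside (1.2), exactly and with small integer data, so that the true decomposition is the unique sparsest one.

Section 2 collects notation and background. Section 3 presents the construction, and Section 4 analyzes it. Section 5 concludes.

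## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The quantities $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letter $C$ denotes an absolute constant. Vector covariates are absent from now on.

Let $\Omega$ be the set of observed entries, and let $P_\Omega$ set the other entries to zero. A *decomposition* of $M$ is a pair $(E,F)$ with $F=P_\Omega(M-E)$. Put

$$
f_\lambda(E)=\|E\|_*+\lambda\|P_\Omega(M-E)\|_1 .
$$

When all entries are observed, minimizing $f_\lambda$ is problem (1.2).

The triple $(M,r,s)$ is *identifiable* if exactly one decomposition has $\operatorname{rank}E\le r$ and $\|F\|_0\le s$. We call it the true decomposition $(E^*,F^*)$. A weight $\lambda$ is *successful* if $E^*$ is the unique minimizer of $f_\lambda$.

A list of affine forms $g_\rho-\langle a_\rho,\alpha\rangle$ is identified with the pair $(A,g)$, where $A$ has rows $a_\rho^T$. Its *cost* at $\alpha$ is $\|g-A\alpha\|_1$, and its *count* is $\|g-A\alpha\|_0$.

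### 2.2. Constraint systems

A *system* $\Sigma$ in $k\ge2$ variables $x\in\{\pm1\}^k$ is a finite family of constraints

$$
\langle c,x\rangle\in I,\qquad c\in\{0,\pm1\}^k,\quad \emptyset\ne I\subset\{-k,\dots,k\}.
$$

A clause has this form, with $I=\{\iota:\iota>-\|c\|_1\}$. So does a parity constraint on a set $S$ of variables: take for $c$ the indicator of $S$, and $I=\{\iota:|S|-\iota\equiv2b\pmod 4\}$ with $b\in\{0,1\}$.

**Proposition 2.1** (Valiant and Vazirani [19]; see [20, Section 17.4]). *Let $\mathcal S\subset\{\pm1\}^k$ be nonempty. Draw $j$ uniformly from $\{2,\dots,k+1\}$, and then draw $j$ independent uniformly random parity constraints. With probability at least $1/(8k)$, exactly one element of $\mathcal S$ satisfies all of them.*

We use the randomized form of SETH [21] only through the following consequence. For no $\epsilon>0$ can a randomized algorithm decide the satisfiability of a family of clauses in $k$ variables in time $2^{(1-\epsilon)k}$ times a polynomial in the input length.

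## 3. Proposed construction

### 3.1. Model analysis

We first show that PCP contains least absolute deviations regression with a linear term controlled by $\lambda$. Let $\nu$ be a positive integer, and put

$$
m=\nu^2,\qquad h=64m,\qquad N=81m^2 .
$$

Let $A\in\mathbb R^{m\times r}$ have rank $r$, and let $\Pi$ be the orthogonal projector onto its range. Assume that $\max_i\Pi_{ii}\le1/(10\nu)$. Given $g\in\mathbb R^m$, $\ell_0\in\operatorname{range}A$ and $T>0$, define

$$
M=[\,\ell_0+g,\ T\Pi,\dots,T\Pi\,],\qquad E_\alpha=[\,\ell_0+A\alpha,\ T\Pi,\dots,T\Pi\,]. \tag{3.1}
$$

Each matrix contains $h$ copies of $T\Pi$ and is padded with zeros to size $N\times N$.

Fix $O\subset\{1,\dots,m\}$, and let $\Omega$ contain all entries except $(\rho,1)$ with $\rho\le m$ and $\rho\notin O$. Write

$$
\varphi(\alpha)=\|(g-A\alpha)_O\|_1,\qquad R=T\sqrt h=8\nu T,\qquad \omega(\ell)=\sqrt{R^2+\|\ell\|^2}.
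$$

**Proposition 3.1.** *Suppose that $1/(2\sqrt N)\le\lambda\le2/\sqrt N$, and that $\ell=\ell_0+A\alpha$ satisfies $\|\ell\|\le R$. For any $E$, write the first $m$ entries of the first column of $E-E_\alpha$ as $Au+d$ with $\Pi d=0$. Let $\Delta$ collect the other entries of $E-E_\alpha$. Then*

$$
\frac{f_\lambda(E)-f_\lambda(E_\alpha)}{\lambda}\ \ge\ \varphi(\alpha+u)-\varphi(\alpha)+\frac{\langle A^T\ell,u\rangle}{\lambda\,\omega(\ell)}+\nu\|d\|+\frac12\|\Delta\|_1. \tag{3.2}
$$

**Proof.** Note that $1/(18m)\le\lambda\le2/(9m)$. Let $H=[\ell,T\Pi,\dots,T\Pi]$, so that $HH^T=\ell\ell^T+R^2\Pi$. Let $G$ be the inverse square root of $HH^T$ on $\operatorname{range}A$, extended by zero. Then $G=\Pi G\Pi$ has spectral norm at most $1/R$, and $G\ell=\ell/\omega(\ell)$. The matrix

$$
P=GH=[\,\ell/\omega(\ell),\ TG,\dots,TG\,]
$$

satisfies $PP^T=\Pi$ and $\langle P,H\rangle=\|H\|_*$. Moreover,

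$$
|TG_{ij}|\le\frac TR\sqrt{\Pi_{ii}\Pi_{jj}}\le\frac1{80m}\le\frac\lambda4 .
$$

Let $\xi$ be the vector consisting of the entry $1$ followed by $h$ copies of $-\ell/(hT)$. Then $H\xi=0$, so $P\xi=0$. Also $\|\xi\|^2=1+\|\ell\|^2/R^2\le2$, and every entry of $\xi$ after the first has modulus at most $1/(8\nu)$.

Put $\hat d=d/\|d\|$, with $\hat d=0$ if $d=0$, and define

$$
V=P+2\lambda\nu\,\hat d\,\xi^T .
$$

We have $VV^T=\Pi+4\lambda^2\nu^2\|\xi\|^2\hat d\hat d^T$. Since $\Pi\hat d=0$ and $8\lambda^2\nu^2\le1$, the spectral norm of $V$ is at most one. Also $\langle V,H\rangle=\|H\|_*$, and every entry of $V$ outside the first column has modulus at most $\lambda/2$. Padding $V$ with zeros, we obtain

$$
\|E\|_*\ge\langle V,E\rangle\ge\|E_\alpha\|_*+\frac{\langle\ell,Au\rangle}{\omega(\ell)}+2\lambda\nu\|d\|-\frac\lambda2\|\Delta\|_1 .
$$

On the other hand, $\|d\|_1\le\nu\|d\|$ gives

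$$
\|P_\Omega(M-E)\|_1\ge\varphi(\alpha+u)-\nu\|d\|+\|\Delta\|_1 .
$$

Adding $\lambda$ times this inequality to the previous one proves (3.2). □

**Proposition 3.2.** *Let $(E,F)$ be a decomposition of $M$ with $\operatorname{rank}E\le r$ and $\|F\|_0\le m$. Then $E$ has the same first column as some $E_\alpha$. Moreover, $\|F\|_0\ge\|(g-A\alpha)_O\|_0$, with equality only if $E=E_\alpha$.*

**Proof.** Since $h>m$, the matrix $F$ vanishes on all columns of one of the $h$ blocks. These columns of $E$ span the zero-padded range of $A$, which has dimension $r$. Hence every column of $E$ lies in this space, which proves the first claim. The first column of $F$ then has $\|(g-A\alpha)_O\|_0$ nonzero entries. If $F$ has no others, then $E=E_\alpha$. □

### 3.2. A regression path through all assignments

Let $\Sigma$ be a system in $k$ variables. Put

$$
W_i=2^{-(k+2)i},\qquad \delta=2^{-(k+1)(k+2)-1},\qquad \tau(x)=\sum_{i=1}^k2^{-i}x_i .
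$$

Let $\mathcal L_0$ consist of the following groups of forms in $z\in\mathbb R^k$.

- For each $i$, the two forms $(1+W_i)(z_i+1)$ and $(1-W_i)(z_i-1)$.
- For each pair $j<i$, the three forms $2^{-j}W_i(z_i+z_j)$ and $\eta(z_i+z_j\pm2)$.
- For each constraint $(c,I)$, the forms $\eta(\langle c,z\rangle-\iota)$ with $\iota\in I$.

Here $\eta$ is the largest power of two not exceeding $\delta/m_0$, where $m_0$ is the number of forms. Let $\varphi_0$ be the cost of $\mathcal L_0$, and let $s_0$ be $m_0$ minus the number of groups.

**Proposition 3.3.** *The count of $\mathcal L_0$ at $z$ is at least $s_0$, with equality exactly when $z\in\{\pm1\}^k$ solves $\Sigma$. For every $x\in\{\pm1\}^k$ and every $\tau$ with $|\tau-\tau(x)|\le2^{-k-1}$,*

$$
\varphi_0(x+u)-\varphi_0(x)-(2+\tau)\langle W,u\rangle\ge\delta\|u\|_1\qquad\text{for all }u\in\mathbb R^k. \tag{3.3}
$$

**Proof.** At most one form in each group vanishes. One vanishes in every group exactly when $z$ is a sign vector solving $\Sigma$. This proves the first claim.

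For (3.3), note that $|\tau|<1$. The cost of the $i$th group of the first kind is at least $2+2W_iz_i+\frac32(|z_i|-1)_+$, with equality on $[-1,1]$. For $j<i$, the identity $|x_i+x_j|=x_j(x_i+x_j)$ gives

$$
|x_i+u_i+x_j+u_j|-|x_i+x_j|\ge x_j(u_i+u_j).
$$

The forms with factor $\eta$ change the cost by at most $m_0\eta\|u\|_1\le\delta\|u\|_1$. Thus the left side of (3.3) is at least

$$
\sum_{i=1}^k\Big(\tfrac32(x_iu_i)_++\kappa_iu_i\Big)-\delta\|u\|_1,
\qquad
\kappa_i=W_i\Big(\sum_{j<i}2^{-j}x_j-\tau\Big)+2^{-i}x_i\sum_{l>i}W_l .
$$

We have $|\kappa_i|\le3W_i\le1/2$. Furthermore,

$$
x_i\Big(\tau(x)-\sum_{j<i}2^{-j}x_j\Big)\ge2^{-i}-\sum_{l=i+1}^k2^{-l}=2^{-k},
\qquad
2^{-i}\sum_{l>i}W_l\le2^{-k-2}W_i .
$$

It follows that $-x_i\kappa_i\ge2^{-k-2}W_i\ge2\delta$. If $x_iu_i\le0$, the $i$th summand is therefore at least $2\delta|u_i|$. If $x_iu_i>0$, it is at least $|u_i|$. This proves (3.3). □

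As $\tau$ increases, the minimizer of $\varphi_0(z)-(2+\tau)\langle W,z\rangle$ thus visits all $2^k$ assignments in binary order.

### 3.3. Reduction to small integers

The coefficients of $\mathcal L_0$ are exponentially small. We now replace them by small integers, and we make the columns orthogonal so that $\Pi$ has a small denominator.

Fix a scale $\zeta\in\{\delta,1\}$. Put $L=2\log_2(1/\eta)$ and $r=(k+1)(L+1)$. Index the coordinates of $\mathbb R^r$ by pairs $(i,l)$ with $0\le i\le k$ and $0\le l\le L$. For $z\in\mathbb R^k$, define $\alpha(z)$ by

$$
\alpha_{0,l}(z)=2^{-l},\qquad \alpha_{i,l}(z)=2^{-l}\zeta z_i\quad(i\ge1).
$$

Let $w$ be the indicator vector of the $k$ coordinates $(i,(k+2)i)$, $i\ge1$, so that $\langle w,\alpha(z)\rangle=\zeta\langle W,z\rangle$. For $u\in\mathbb R^r$, let $u^0$ be its restriction to the coordinates $(0,l)$. We build three lists.

**The list $\mathcal L_1$.** The coefficients and the constant term of each $\psi\in\mathcal L_0$ are integer multiples of $\eta$ of modulus less than $2$. Binary expansion gives a linear form $\tilde\psi$ on $\mathbb R^r$ with coefficients in $\{0,\pm1\}$ and $\tilde\psi(\alpha(z))=\zeta\psi(z)$. The list $\mathcal L_1$ consists of these $m_0$ forms and $\Lambda=2m_0+10$ copies of each *chain form*

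$$
\alpha_{0,0}-1,\qquad 2\alpha_{i,l}-\alpha_{i,l-1}\quad(0\le i\le k,\ 1\le l\le L).
$$

**The list $\mathcal L_2$.** Start with $D=8r^2+2$ copies of $\mathcal L_1$. The Gram matrix $K$ of the columns has even entries. For an integer vector $v$, call the two forms $1+\|v\|_1\pm\langle v,\alpha\rangle$ a *ballast pair*. Appending this pair adds $2vv^T$ to the Gram matrix.

For all coordinates $p<p'$, append the pair with $v=e_p-\frac12K_{pp'}e_{p'}$. The Gram matrix becomes diagonal, with even entries $K'_p$. Put $\Gamma_0=2+\max_pK'_p$. By Lagrange's theorem, each $(\Gamma_0-K'_p)/2$ is a sum of between one and four positive squares $j^2$. Append the pair with $v=je_p$ for each of these squares.

The resulting list $\mathcal L_2$ has Gram matrix $\Gamma_0I$. It contains $n_b\le r(r-1)+8r<D$ ballast forms.

**The final list.** Let $m_2$ be the length of $\mathcal L_2$, and put $\nu=10m_2$. Let $(A,g)$ consist of $10\nu$ copies of $\mathcal L_2$, so that it has $m=\nu^2$ rows. Put $Q=10\nu D$ and $\Gamma=10\nu\Gamma_0$. Then

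$$
A^TA=\Gamma I,\qquad \max_i\Pi_{ii}\le\frac1{10\nu},\qquad 4\le Q\le m,\qquad \Gamma\ge Qk,\qquad k\le r\le\sqrt\nu. \tag{3.4}
$$

The bound on $\Pi_{ii}$ holds because every row is repeated $10\nu$ times. The bound on $\Gamma$ holds because every variable occurs in a chain form, so that $\Gamma\ge Q\Lambda$.

The number $\nu$ is polynomial in the size of $\Sigma$. The number $\Gamma$ and the entries of $A$ and $g$ are integers of modulus at most $\nu^C$. In particular, the squares can be found by exhaustive search in polynomial time.

We use two choices of $O$. In the *full case*, $O$ contains all rows and $s=Qs_0+10\nu n_b$. In the *masked case*, $O$ omits the ballast rows and $s=Qs_0$. In both cases $s\le m$.

**Proposition 3.4.** *In both cases, $\|(g-A\alpha)_O\|_0\ge s$, with equality exactly when $\alpha=\alpha(x)$ for a solution $x$ of $\Sigma$. For $x\in\{\pm1\}^k$, $|\tau-\tau(x)|\le2^{-k-1}$ and $u\in\mathbb R^r$,*

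$$
\varphi(\alpha(x)+u)-\varphi(\alpha(x))-(2+\tau)Q\langle w,u\rangle\ge Q\Big(\frac\delta2\|u\|_1+\|u^0\|_1\Big). \tag{3.5}
$$

**Proof.** Since $\|\alpha(x)\|_\infty\le1$, all ballast forms are positive at $\alpha(x)$. Each ballast pair therefore attains its minimum cost there.

*Step 1: the count.* If some chain form is nonzero, the count of $\mathcal L_1$ is at least $\Lambda>s_0$. Otherwise $\alpha=\alpha(z)$ for some $z$, and the count is that of $\mathcal L_0$ at $z$. By Proposition 3.3, the count over $O$ thus equals $s$ when $\alpha=\alpha(x)$ for a solution $x$. At every other point it is at least $Q(s_0+1)$, which exceeds $s$ because $n_b<D$.

*Step 2: the cost.* Let $\alpha=\alpha(x)+u$. Put $z_i=\alpha_{i,0}/\zeta$ and $e=\alpha-\alpha(z)$. Then $e_{i,0}=0$ for $i\ge1$, and the chain forms take the values $e_{0,0}$ and $2e_{i,l}-e_{i,l-1}$. Summing the inequalities

$$
2|e_{i,l}|\le|2e_{i,l}-e_{i,l-1}|+|e_{i,l-1}|
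$$

shows that the moduli of these values add up to at least $\|e\|_1/2$. Hence the cost $\varphi_1$ of $\mathcal L_1$ satisfies

$$
\varphi_1(\alpha)\ge\zeta\varphi_0(z)+(\Lambda/2-m_0)\|e\|_1=\zeta\varphi_0(z)+5\|e\|_1,
\qquad \varphi_1(\alpha(x))=\zeta\varphi_0(x).
$$

Also $\langle w,u\rangle=\zeta\langle W,z-x\rangle+\langle w,e\rangle$ and $0<2+\tau<3$. Thus (3.3) gives

$$
\varphi_1(\alpha)-\varphi_1(\alpha(x))-(2+\tau)\langle w,u\rangle\ge\zeta\delta\|z-x\|_1+2\|e\|_1 .
$$

Finally, $\|u\|_1\le2\zeta\|z-x\|_1+\|e\|_1$ and $\|u^0\|_1\le\|e\|_1$. The final list contains $Q$ copies of $\mathcal L_1$, and the ballast cost cannot decrease. This proves (3.5). □

The construction is summarized in Algorithm 1.

> **Algorithm 1: a PCP instance from a constraint system**
>
> **Input:** a system $\Sigma$ and a scale $\zeta\in\{\delta,1\}$.
>
> 1. Compute $A,g,w,Q,\Gamma,r,s$ as above.
> 2. Set $t=\zeta/\delta$, $\ T=9m\Gamma t$ and $\ell_0=-16\nu tQ\,Aw$.
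> 3. Form $M$ by (3.1), using $T\Pi=9mt\,AA^T$.
>
> **Output:** the integer matrix $M$ and the numbers $r,s$.

## 4. Theoretical analysis

### 4.1. Solution path

For $x\in\{\pm1\}^k$, write $E_x=E_{\alpha(x)}$ and $F_x=P_\Omega(M-E_x)$.

**Theorem 4.1.** *Algorithm 1 runs in polynomial time, and its output satisfies $r\le N^{1/8}$ and $s\le\sqrt N$. In both the full and the masked case, the following hold.*

*(i) There are pairwise disjoint intervals $J_x\subset[1/(2\sqrt N),\,2/\sqrt N]$, $x\in\{\pm1\}^k$, each with ratio of endpoints at least $1+2^{-k}/3$, such that*

$$
f_\lambda(E)-f_\lambda(E_x)\ge\lambda\frac\delta\Gamma\|E-E_x\|_F\qquad\text{for all }\lambda\in J_x\text{ and all }E. \tag{4.1}
$$

*(ii) The decompositions with $\operatorname{rank}E\le r$ and $\|F\|_0\le s$ are exactly the pairs $(E_x,F_x)$ for which $x$ solves $\Sigma$. Each has rank $r$ and sparsity $s$.*

*(iii) The entries of every $F_x$ have modulus at most $N^C$. If $\zeta=\delta$, so do the entries of $M$.*

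*(iv) The vector $x$ can be read off from the support of $F_x$, or from any matrix within entrywise distance $\zeta/2$ of $F_x$. In the masked case, it can also be read off from any matrix within entrywise distance $\zeta/2$ of $E_x+F_x$.*

**Proof.** *Step 1: the intervals.* Put $\ell_x=\ell_0+A\alpha(x)$ and $\bar\ell=\ell_0+A\alpha(0)$. Since $R=72\nu m\Gamma t$, (3.4) gives

$$
\frac{\|\ell_0\|}R=\frac{2Q\sqrt k}{9m\sqrt\Gamma}\le\frac2{9\nu},
\qquad
\frac{\|A\alpha\|}R\le\frac1{72m}\quad\text{whenever }\|\alpha\|_\infty\le1 .
$$

Thus $\|\ell_x\|$ and $\|\bar\ell\|$ are at most $R/4$. Define

$$
\lambda_*=\frac{R}{\sqrt N\,\omega(\bar\ell)},\qquad
J_x=\Big\{\frac{2\lambda_*}{2+\tau}:\ |\tau-\tau(x)|\le2^{-k-1}\Big\}. \tag{4.2}
$$

Then $3/4\le\lambda_*\sqrt N\le1$. The numbers $\tau(x)$ are spaced $2^{-k+1}$ apart, and $|\tau|<1$ in (4.2). This gives the stated disjointness, location and length of the intervals.

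*Step 2: the linear term in (3.2).* Let $\lambda=2\lambda_*/(2+\tau)\in J_x$. Since $A^T\ell_0=-2RQw/\sqrt N$, we have

$$
\frac{A^T\ell_x}{\lambda\,\omega(\ell_x)}=-(2+\tau)Qw+q_0+q_1,
$$

where

$$
q_0=\frac{\Gamma\alpha(0)}{\lambda\,\omega(\bar\ell)},\qquad
q_1=\frac1\lambda A^T\Big(\frac{\ell_x}{\omega(\ell_x)}-\frac{\bar\ell}{\omega(\bar\ell)}\Big).
$$

Note that $\Gamma/(\lambda R)\le1/(4\nu t)$. The vector $q_0$ is supported on the coordinates $(0,l)$, and $\|q_0\|_\infty\le1$. The map $\ell\mapsto\ell/\omega(\ell)$ is the gradient of $\omega$ and is $1/R$-Lipschitz. Therefore

$$
\|q_1\|\le\frac{\Gamma\|\alpha(x)-\alpha(0)\|}{\lambda R}\le\frac{2\zeta\sqrt k}{4\nu t}\le\delta .
$$

Combining these bounds with (3.2), (3.5) and $Q\ge4$ yields

$$
\frac{f_\lambda(E)-f_\lambda(E_x)}\lambda\ge\delta\|u\|_1+\nu\|d\|+\frac12\|\Delta\|_1 .
$$

Since $\|E-E_x\|_F\le\sqrt\Gamma\|u\|_1+\|d\|+\|\Delta\|_1$, this proves (4.1).

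*Step 3: the remaining claims.* Part (ii) follows from Propositions 3.2 and 3.4. Part (iii) follows from the bounds on $A$, $g$ and $\Gamma$, because $t=1$ when $\zeta=\delta$. The bounds on $r$ and $s$ follow from (3.4) and $s\le m$.

For (iv), $F_x$ has the entry $\zeta(1-W_i)(x_i-1)$ at a known position. This entry is zero if $x_i=1$ and at most $-3\zeta/2$ otherwise. In the masked case, take a ballast row $\rho$ with coefficient vector $je_{(i,0)}$, where $j\ge1$. The entry $(\rho,1)$ of $E_x+F_x$ equals $(\ell_0)_\rho+j\zeta x_i$. □

Taking $\zeta=\delta$ and a system with no constraints gives the following result.

**Corollary 4.2.** *There is $c>0$ such that, for infinitely many $N$, some $N\times N$ integer matrix with entries bounded by $N^C$ has the following property. There are at least $2^{N^c}$ intervals in $[1/(2\sqrt N),2/\sqrt N]$ on each of which (1.2) has a unique, constant solution, and the supports of $F$ on these intervals are all different.*

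The intervals $J_x$ all have the same length in the variable $1/\lambda$, whether or not $x$ solves $\Sigma$. Constancy of the solution on such an interval therefore does not single out the true decomposition.

### 4.2. Complexity of tuning

Call a fully observed triple $(M,r,s)$ *$\theta$-tunable* if it is identifiable and its successful weights contain an interval $[\lambda,(1+\theta)\lambda]\subset[1/(2\sqrt N),2/\sqrt N]$. An algorithm *solves* such an instance if, given $M,r,s,\theta$, it returns a successful weight or the true decomposition with probability at least $2/3$.

A geometric grid of ratio $1+\theta$ contains a successful weight, and the true decomposition is recognized by its rank and sparsity. Thus $O(1/\theta)$ exact solutions of (1.2) suffice.

**Theorem 4.3.** *Consider fully observed $N\times N$ integer matrices with entries bounded by $N^C$.*

*(a) Given $(M,r,s)$, it is NP-hard to decide whether, for some $\lambda>0$, problem (1.2) has a solution with $\operatorname{rank}E\le r$ and $\|F\|_0\le s$.*

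*(b) Unless NP = RP, no randomized algorithm solves all $\theta$-tunable instances in time polynomial in $N$ and $\log(1/\theta)$.*

*(c) Under randomized SETH, for no $\epsilon\in(0,1)$ does a randomized algorithm solve all $\theta$-tunable instances in time $\theta^{-1+\epsilon}N^{O(1)}$.*

**Proof.** Use Algorithm 1 with $\zeta=\delta$ in the full case.

*Step 1: part (a).* Let $\Sigma$ be a family of clauses. If $x$ solves $\Sigma$, then every $\lambda\in J_x$ gives a solution with the required rank and sparsity. If $\Sigma$ has no solution, Theorem 4.1(ii) shows that no such decomposition exists.

*Step 2: a successful weight reveals the assignment.* Suppose that $\Sigma$ has exactly one solution $x$. By Theorem 4.1, the instance is $\theta$-tunable with $\theta=2^{-k}/3$, and its true decomposition reveals $x$.

Since $f_\lambda(E)$ is affine in $\lambda$, the weights at which $E_x$ is a minimizer form an interval. By (4.1), this interval contains $J_x$ and meets no other $J_{x'}$. So if $\lambda$ is successful, then $J_x$ either contains $\lambda$ or is the nearest of these intervals on one side of it. This leaves at most two candidates for $x$. Since $\lambda_*^2$ is rational, they can be found in polynomial time by binary search in (4.2), and then tested against $\Sigma$.

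*Step 3: parts (b) and (c).* Given clauses in $k$ variables, add random parity constraints as in Proposition 2.1. This introduces no new variables. Apply Algorithm 1, run the assumed algorithm within its time bound, extract the candidates as in Step 2, and test them.

An unsatisfiable input is never accepted. A satisfiable input is accepted with probability at least $1/(12k)$, so $O(k)$ repetitions suffice. In case (b), this puts satisfiability in RP. In case (c), it decides satisfiability in time $2^{(1-\epsilon)k}$ times a polynomial. □

**Remark 4.4.** For $\zeta=\delta$, the matrices $F_x$ are exponentially close together, and the theorem concerns exact recovery. For $\zeta=1$, the entries of $M$ are exponentially large but have polynomial bit length. The same proof then shows that approximating $F^*$ to entrywise accuracy $1/2$ is hard, although $\|F^*\|_\infty\le N^C$.

Some ill-conditioning is unavoidable. Suppose that $f_\lambda(E)-f_\lambda(E^*)\ge\lambda c\|E-E^*\|_F$ for all $E$. The $\ell_1$ term is $N$-Lipschitz, so every $\lambda'$ with $|\lambda'-\lambda|<\lambda c/N$ is successful. A grid of polynomial size therefore suffices when $1/c$ is polynomial.

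**Remark 4.5.** In the full case, the true decomposition can be defined without knowing $r$ and $s$. Let

$$
\operatorname{df}(E,F)=\operatorname{rank}E\,(2N-\operatorname{rank}E)+\|F\|_0
$$

be the usual parameter count. We claim that $\operatorname{df}(E,F)\le r(2N-r)+s$ holds only for the decompositions in Theorem 4.1(ii).

A rank above $r$ adds at least $2N-2r-1>s$ to the first term. Now suppose that the rank is $r-j$ with $j\ge1$. In one block $T\Pi$, choose at random one row and one column among the $10\nu$ copies of each form of $\mathcal L_2$. The resulting submatrix has rank $r$, so $F$ has at least $j$ nonzero entries in it. Averaging, and summing over the blocks, gives $\|F\|_0\ge jh(10\nu)^2>2Nj+s$. This outweighs the saving in the first term, which is at most $2Nj$.

Consequently, minimizing the parameter count along the PCP path is also strongly NP-hard.

The hardness persists when the low-rank component is nearly incoherent. Recall from [3] that a rank-$r$ matrix with singular vectors $U,V$ has incoherence at most $\mu$ if the squared row norms of $U$ and $V$ are at most $\mu r/N$ and $\|UV^T\|_\infty\le\sqrt{\mu r}/N$.

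**Corollary 4.6.** *Fix $\epsilon>0$, and drop the requirement that the successful interval lie near $1/\sqrt N$. Then Theorem 4.3(b) holds even for instances in which $E^*$ has rank and incoherence at most $N^\epsilon$.*

**Proof.** Let $\Sigma$ have a unique solution $x$. Replace $(M,r,s)$ by $(M\otimes\mathbf J,r,b^2s)$, where $\mathbf J$ is the $b\times b$ all-ones matrix and $b=N^{\lceil2/\epsilon\rceil}$. The matrix $E_x\otimes\mathbf J$ has rank and incoherence at most $N^2\le(bN)^\epsilon$.

For a matrix $E$ of size $bN$, let $\bar E$ be its matrix of block averages. Then $\bar E\otimes\mathbf J$ is obtained from $E$ by multiplying on both sides by an orthogonal projector, so its singular values are at most those of $E$. Hence $\|E\|_*\ge b\|\bar E\|_*$. Equality forces equal Frobenius norms, and thus $E=\bar E\otimes\mathbf J$. Also $\|M\otimes\mathbf J-E\|_1\ge b^2\|M-\bar E\|_1$. Therefore the solutions at weight $\lambda/b$ are exactly the Kronecker products of $\mathbf J$ with the solutions for $M$ at weight $\lambda$.

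For identifiability, take a decomposition of rank at most $r$ and sparsity at most $b^2s$. Choosing one row and one column from each group of $b$ copies gives a decomposition of $M$. By Theorem 4.1(ii), each such choice has at least $s$ nonzero entries. Their average number is at most $s$. So every choice gives $(E_x,F_x)$, and the decomposition is $(E_x\otimes\mathbf J,F_x\otimes\mathbf J)$. The proof of Theorem 4.3(b) now applies. □

### 4.3. Parameter estimation

We return to the estimator (1.1). Let the $X_i$ be the coordinate matrices of the entries in $\Omega$, and let

$$
y_i=\langle X_i,B^*\rangle+\varepsilon_i,\qquad B^*=E^*+F^* .
$$

Here $(E^*,F^*)$ is the true decomposition of an identifiable triple, and the $\varepsilon_i$ are independent and uniform on $\{\pm\sigma\}$. This noise satisfies Condition 3 of [1]. When all entries are observed, multiplying the design by $N$ gives Condition 1 of [1] with both constants equal to one. Denote any solution of (1.1) by $(\hat E,\hat F)$, and put $\hat B=\hat E+\hat F$.

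**Theorem 4.7.** *Unless NP = RP, no randomized polynomial-time estimator with input $(y,\Omega,r,s,\sigma)$, where $\sigma>0$ is any rational number, has either of the following guarantees with probability at least $2/3$.*

*(a) Whenever all entries are observed, it returns $\tilde F$ with*

$$
\|\tilde F-F^*\|_F\le2^N\inf_{\lambda_1,\lambda_2>0}\|\hat F-F^*\|_F .
$$

*(b) Whenever at most $\sqrt N$ entries are unobserved, it returns $\tilde B$ with*

$$
\|\tilde B-B^*\|_F\le2^N\inf_{\lambda_1,\lambda_2>0}\|\hat B-B^*\|_F .
$$

**Proof.** Let $\Sigma$ have a unique solution $x$. Use the full case of Algorithm 1 for (a) and the masked case for (b). Put $c=\delta/\Gamma$. The data are $P_\Omega M+\Xi$ with $\|\Xi\|_F\le\sigma N$, and they can be simulated without knowing $x$.

*Step 1: the error at good parameters.* Take $\lambda\in J_x$, $\lambda_2=\sigma$ and $\lambda_1=\sigma/\lambda$. Every solution has $\hat F=0$ outside $\Omega$. Put $Z=P_\Omega(\hat B-M)$. Then $P_\Omega(M-\hat E)=\hat F-Z$, so

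$$
f_\lambda(\hat E)\le\|\hat E\|_*+\lambda\|\hat F\|_1+\lambda N\|Z\|_F .
$$

Comparing the objective values at $(\hat E,\hat F)$ and $(E_x,F_x)$, and using (4.1), we obtain

$$
\frac12\|Z\|_F^2+\sigma c\|\hat E-E_x\|_F\le\langle Z,\Xi\rangle+\sigma N\|Z\|_F\le2\sigma N\|Z\|_F .
$$

Hence $\|Z\|_F\le4\sigma N$ and $\|\hat E-E_x\|_F\le2\sigma N^2/c$. Since $\hat F-F_x=Z-P_\Omega(\hat E-E_x)$,

$$
\|\hat E-E_x\|_F+\|\hat F-F_x\|_F\le8\sigma N^2/c .
$$

*Step 2: the reduction.* Choose $\sigma=2^{-N}\zeta c/(16N^2)$, which has polynomial bit length. Either guarantee then gives an error of at most $\zeta/2$, which reveals $x$ by Theorem 4.1(iv). Proposition 2.1 completes the reduction as in the proof of Theorem 4.3. □

## 5. Conclusion

We have answered the tuning question of [1] in the worst case. With its best weight, PCP recovers identifiable decompositions that encode NP-hard problems. Unless NP = RP, no efficient procedure can therefore match the best weight on all inputs, and under randomized SETH grid search is essentially optimal. A general tuning rule for component recovery must rely on an assumption beyond identifiability and a well-conditioned design, such as those in [3–6] or the growth condition in Remark 4.4.

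Three questions remain. First, our bounded-entry instances make exact recovery hard, and our large-entry instances make coarse recovery hard; we do not know whether coarse recovery is hard with bounded entries. Second, it is open whether the PCP path has polynomial length after a small random perturbation of the data. Finally, Theorem 4.7 does not address the error in $E+F$ when all entries are observed.

## Abbreviations

| Abbreviation | Meaning |
|---|---|
| LSDMM | Low-rank and sparse decomposition regularized matrix minimization |
| PCP | Principal component pursuit |
| RP | Randomized polynomial time with one-sided error |
| SETH | Strong exponential time hypothesis |

## References

[1] W. Qu, X. Xiu, H. Zhang, J. Fan, An efficient semi-proximal ADMM algorithm for low-rank and sparse regularized matrix minimization problems with real-world applications, J. Comput. Appl. Math. 424 (2023) 115007.

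[2] H. Zhou, L. Li, Regularized matrix regression, J. R. Stat. Soc. Ser. B 76 (2014) 463–483.

[3] E.J. Candès, X. Li, Y. Ma, J. Wright, Robust principal component analysis? J. ACM 58 (3) (2011) 1–37.

[4] V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky, Rank-sparsity incoherence for matrix decomposition, SIAM J. Optim. 21 (2011) 572–596.

[5] D. Hsu, S. Kakade, T. Zhang, Robust matrix decomposition with sparse corruptions, IEEE Trans. Inform. Theory 57 (2011) 7221–7234.

[6] J. Tanner, S. Vary, Compressed sensing of low-rank plus sparse matrices, arXiv:2007.09457.

[7] N. Gillis, S. Vavasis, On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation, Math. Oper. Res. 43 (2018) 1072–1084.

[8] Y. Chen, Incoherence-optimal matrix completion, IEEE Trans. Inform. Theory 61 (2015) 2909–2923.

[9] K.G. Murty, Computational complexity of parametric linear programming, Math. Program. 19 (1980) 213–219.

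[10] P.J. Carstensen, Complexity of some parametric integer and network programming problems, Math. Program. 26 (1983) 64–75.

[11] B. Gärtner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, J. Comput. Geom. 3 (2012) 168–195.

[12] J. Mairal, B. Yu, Complexity analysis of the Lasso regularization path, in: Proc. ICML, 2012.

[13] D. Sharma, Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms, arXiv:2611.41887.

[14] J. Feng, N. Simon, An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression, arXiv:1903.12297.

[15] T.Q. Le, A.T. Nguyen, V.A. Nguyen, Provably data-driven multiple hyper-parameter tuning with structured loss function, arXiv:2602.02406.

[16] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, in: Proc. SODA, 2015.

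[17] G.P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, Math. Program. 10 (1976) 147–175.

[18] E. Amaldi, V. Kann, The complexity and approximability of finding maximum feasible subsystems of linear relations, Theoret. Comput. Sci. 147 (1995) 181–210.

[19] L.G. Valiant, V.V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986) 85–93.

[20] S. Arora, B. Barak, Computational Complexity: A Modern Approach, Cambridge University Press, 2009.

[21] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2001) 367–375.
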